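\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\val}[1]{\langle #1 \rangle}
\newcommand{\real}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Dom}{\mathcal{C}}
\newcommand{\QIS}{\mathrm{QIS}}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\title{Tight Convergence Rates for\\ Quantum Maximum Entropy Inference}
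\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Maximum entropy inference recovers a local Hamiltonian from the thermal
  averages of its $m$ terms.
  Gao, Ji, and Wei proved that, on a lattice, quantum iterative scaling (QIS)
  and gradient descent (GD) solve this problem at geometric rate
  $1-\Omega(1/m^{2})$.
  We show that the true rate is $1-\Theta(1/m)$.
  More precisely, on every interaction graph of bounded degree and at every
  inverse temperature $\beta$, it lies between $1-1/m$ and
  $1-e^{-O(1+\beta)}/m$.
  The main technical result is that the quantum log-partition function is
  strongly convex with constant $e^{-O(1+\beta)}$, independently of the system
  size.
  This removes the factor $1/m$ from the bound of Anshu, Arunachalam, Kuwahara,
  and Soleimanifar, and the exponent has the optimal order in $\beta$.
  We also prove global, non-asymptotic convergence bounds and show that momentum
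  gives the rate $1-\Omega(1/\sqrt{m})$.
  As an application, the maximum entropy estimator learns the Hamiltonian to
  $\ell_{2}$ error $\varepsilon$ from
  $e^{O(1+\beta)}m/(\beta\varepsilon)^{2}$ copies of its Gibbs state.
  This is optimal up to the constant in the exponent, and for Pauli terms it
  needs only single-qubit measurements.
\end{abstract}

\section{Introduction}\label{sec:intro}

The maximum entropy principle selects, among all models that reproduce a list of
observed averages, the one with the largest entropy~\citep{Jay57}.
The selected model is a Gibbs distribution.
Finding its parameters from the averages is the \emph{backward mapping} of the
theory of graphical models, and evaluating the averages at given parameters is
the \emph{forward mapping}~\citep{WJ08}.
Iterative scaling~\citep{DR72} and gradient methods reduce the first task to
repeated calls to the second.

In the quantum problem, we are given local observables $H_{1},\ldots,H_{m}$ on
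$n$ qubits and their averages $\alpha_{j}$ in the Gibbs state of an unknown
Hamiltonian $\sum_{j}\mu_{j}H_{j}$ at inverse temperature $\beta$.
The goal is to find $\mu$.
A call to the forward mapping now means preparing or simulating a quantum Gibbs
state, so the number of calls is the cost that matters most.
\citet{Ji22} introduced quantum iterative scaling (QIS) and proved that it
converges.
\citet{GJW24} computed the Jacobians of QIS and of gradient descent (GD).
Their main theorem bounds both spectral radii by $1-\Omega(1/m^{2})$ for
Hamiltonians on a finite-dimensional lattice.

One factor of $1/m$ in this bound comes from the step size.
The other comes from \citet{AAKS21}, who bound the Hessian of the log-partition
function from below by $e^{-\mathrm{poly}(\beta)}/m$, up to powers of $\beta$.
A lower bound independent of $m$ is known at high temperature, where cluster
expansions converge~\citep{HKT22}, and \citet{RF21} show how such bounds speed
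up gradient descent.
For arbitrary temperature, \citet{AACH26} recently simplified the argument of
\citet{AAKS21} for bounded-degree Hamiltonians and obtained an
inverse-polynomial bound for the SYK model.
Their comparison between the variance and the Hessian loses a factor of the
spectral width, which grows with the system.
To our knowledge, no size-independent bound was available for general
non-commuting Hamiltonians at low temperature.
Recent learning algorithms for that regime~\citep{BLMT24,CAN25,Ber26,Yan26}
avoid the question by measuring many observables other than the $H_{j}$.

This paper makes three contributions.
It proves a size-independent lower bound on the Hessian at all temperatures.
It determines the order of the convergence rate of QIS and GD\@.
Finally, it gives a provable acceleration and an optimal sample bound for the
maximum entropy estimator.
We discuss them in turn.

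\paragraph{A Size-Independent Lower Bound on the Hessian.}

Theorem~\ref{thm:hessian} shows that the Hessian, taken with respect to
$\beta\mu$, is at least $e^{-O(1+\beta)}$ whenever each term acts on a bounded
number of qubits and each qubit meets a bounded number of terms.
We assume no lattice structure and no decay of correlations.

The task is to show that every observable $V=\sum_{j}v_{j}H_{j}$ has
fluctuations of order $\norm{v}_{2}$.
Looking only near the largest coefficient gives $\norm{v}_{\infty}$, and
contributions from different places are hard to add because the state may have
long-range order.
We construct a test operator $W$, a sum of quasi-local pieces, that obeys an
integration-by-parts identity: its correlation with any operator is an average
of \emph{commutators} with that operator.
Applied to $W^{\dagger}$, the identity bounds the second moment of $W$ by
commutators between distant pieces, which are small in every state.
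The construction uses a frequency filter.
On a graph of exponential growth, a direct Lieb--Robinson estimate of the
filtering error is too weak for an exponent linear in $\beta$.
We move the troublesome part into a second test operator and control it with
Bogoliubov's inequality.

Several ingredients come from earlier work.
Averaging over local unitaries to extract coefficients appears in
\citet{AAKS21} and \citet{AACH26}.
Gaussian filters that keep imaginary-time evolution bounded are used by
\citet{CKG23}, \citet{CR25}, and \citet{CAN25}.
The closest argument is that of \citet{Yan26}, who combines a Pauli twirl with a
filter of temperature-independent bandwidth to prove an $e^{-O(\beta)}$
coercivity bound on lattices.
That bound concerns the entropy production of a Gibbs sampler, not the Hessian.
Pairing Bogoliubov's inequality with a locality bound on a double commutator
goes back to \citet{MW66}, and we also use a weak form of the inequality of
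\citet{FB69}.
What we add is the pair of test operators and the estimates that make their
local contributions add up.

\paragraph{Tight Rates for QIS and GD.}

Theorem~\ref{thm:main} places the spectral radius of both Jacobians between
$1-1/m$ and $1-e^{-O(1+\beta)}/m$, for every instance.
Examples show that the exponential dependence on $\beta$ is necessary, and that
no choice of fixed step sizes improves the order in $m$.

A spectral radius describes only the last stage of an iteration, so we also
prove bounds that start from the standard initial point.
At fixed temperature, the unmodified algorithms reach error $\varepsilon$ in
$O(m^{2}+m\log(1/\varepsilon))$ iterations.
If the parameters are clipped to their promised range, then
$O(m\log(m/\varepsilon))$ iterations suffice.

\paragraph{Acceleration and Learning.}

\citet{GJW24} observed large numerical speedups from quasi-Newton heuristics.
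Combining our Hessian bound with Nesterov's method gives a speedup with a global
guarantee, namely $O(\sqrt{m}\log(m/\varepsilon))$ calls to the forward mapping.
The Hessian bound also lowers the number of copies needed by the maximum entropy
estimator for $\ell_{2}$ error $\varepsilon$.
At fixed temperature it falls from $O(m^{3}\log m/\varepsilon^{2})$
in \citet{AAKS21} to $O(m/\varepsilon^{2})$, which matches the lower bound of
\citet{HKT22}.

\section{Preliminary}\label{sec:pre}

For a matrix $A$ on $n$ qubits, $\norm{A}$ is the operator norm and
$\tau(A)=2^{-n}\tr A$ is the normalized trace.
The spectral radius of a square matrix $J$ is $r(J)$, and $\preceq$ is the
positive semidefinite order.
The relative entropy of two states is $D(\rho,\xi)=\tr\rho(\ln\rho-\ln\xi)$.
For $v\in\real^{m}$ we abbreviate $\sum_{j}v_{j}H_{j}$ to $v\cdot H$.

\begin{definition}\label{def:family}
  Traceless Hermitian operators $H_{1},\ldots,H_{m}$ with $\norm{H_{j}}\le 1$
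  form a \emph{$(k,d,\gamma)$-family}, where $\gamma>0$, if
  \begin{enumerate}
    \item each $H_{j}$ is supported on a set $X_{j}$ of at most $k$ qubits;
    \item each qubit lies in $X_{j}$ for at least one and at most $d$ indices
      $j$;
    \item $\tau\bigl((v\cdot H)^{2}\bigr)\ge\gamma\norm{v}_{2}^{2}$ for all
      $v\in\real^{m}$.
  \end{enumerate}
\end{definition}

Note that $\gamma\le 1$ and $n\le km$.
Distinct non-identity Pauli strings satisfy the third condition with $\gamma=1$.
This condition relaxes the orthogonality of the terms assumed by \citet{AAKS21}.
Some such condition is needed for $\mu$ to be identifiable.

Fix a $(k,d,\gamma)$-family.
For $\theta\in\real^{m}$, let
\begin{equation*}
  Z(\theta)=\tr e^{\theta\cdot H},\qquad
  \xi_{\theta}=\frac{e^{\theta\cdot H}}{Z(\theta)},\qquad
  \val{A}_{\theta}=\tr(\xi_{\theta}A),\qquad
  K(\theta)=\nabla^{2}\ln Z(\theta).
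\end{equation*}
The unknown coefficients satisfy $\norm{\mu}_{\infty}\le 1$.
Thus the target parameter $\theta^{*}=-\beta\mu$ lies in the box
$\B=[-\beta,\beta]^{m}$, and the input is $\alpha_{j}=\val{H_{j}}_{\theta^{*}}$.
The dual of the maximum entropy problem is to minimize the convex function
\begin{equation*}
  f(\theta)=\ln Z(\theta)-\theta\cdot\alpha,
  \qquad
  \partial_{j}f(\theta)=\val{H_{j}}_{\theta}-\alpha_{j}.
\end{equation*}
We measure progress by
$\Delta(\theta)=f(\theta)-f(\theta^{*})=D(\xi_{\theta^{*}},\xi_{\theta})$,
which satisfies $\Delta(0)\le n\ln 2$.
The following constants are used throughout:
\begin{equation}\label{eq:constants}
  q=kd,\qquad C=\frac{1536\,q^{4}}{\gamma},\qquad \sigma=e^{-C(1+\beta)}.
\end{equation}
None of them depends on $m$ or $n$.
Asymptotic notation treats $k$, $d$, and $\gamma$ as fixed.

\section{Quantum Iterative Scaling}\label{sec:qis}

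We use the normalization of \citet[Theorem~4.4]{GJW24}.
Put $F_{j}=(\I+H_{j})/(2m)$, so that $F_{j}\succeq 0$ and
$\sum_{j}F_{j}\preceq\I$.
Let $p_{j}(\theta)=\val{F_{j}}_{\theta}$ and $p_{j}^{*}=p_{j}(\theta^{*})$.
Gibbs states have full rank, so $0<p_{j}(\theta)\le 1/m$.
Both algorithms maintain a state proportional to $e^{\lambda\cdot F}$.
QIS adds $\ln p_{j}^{*}-\ln p_{j}$ to $\lambda_{j}$, and GD with step size
$\eta=m$ adds $m(p_{j}^{*}-p_{j})$.
Algorithm~\ref{alg:both} expresses these updates in the variable
$\theta=\lambda/(2m)$.

\begin{algorithm}[hbt]
  \textbf{Input:} the averages $\alpha$ and a domain
  $\Dom\in\{\real^{m},\B\}$, with Euclidean projection $\Pi_{\Dom}$.
  \begin{algorithmic}[1]
    \STATE Set $\theta^{(0)}=0$.
    \FOR{$t=0,1,2,\ldots$}
      \STATE Obtain $u_{j}=\val{H_{j}}_{\theta^{(t)}}$ for all $j$ from the
        forward mapping.
      \STATE Set $y_{j}=\frac{1}{2m}\ln\frac{1+\alpha_{j}}{1+u_{j}}$ for QIS, or
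        $y_{j}=\frac{1}{4m}(\alpha_{j}-u_{j})$ for GD.
      \STATE Set $\theta^{(t+1)}=\Pi_{\Dom}(\theta^{(t)}+y)$.
    \ENDFOR
  \end{algorithmic}
  \caption{QIS and GD, with optional clipping.}\label{alg:both}
\end{algorithm}

The choice $\Dom=\real^{m}$ gives exactly the algorithms of \citet{GJW24}, which
we call \emph{plain}.
The choice $\Dom=\B$ truncates each coordinate to $[-\beta,\beta]$ and gives the
\emph{clipped} algorithms.
All four variants satisfy one descent inequality, proved in
Appendix~\ref{sec:proofs} by the auxiliary function method of \citet{Ji22}.

\begin{proposition}\label{prop:descent}
  Let $\theta^{+}$ be the iterate that follows $\theta$ in
  Algorithm~\ref{alg:both}.
  For every $y$ with $\theta+y\in\Dom$ and $\norm{y}_{\infty}\le 1/(2m)$,
  \begin{equation*}
    f(\theta^{+})\le f(\theta)+\nabla f(\theta)\cdot y+4m\norm{y}_{2}^{2}.
  \end{equation*}
\end{proposition}

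\section{Convergence Rate}\label{sec:convergence}

Following \citet{GJW24}, the geometric convergence rate of an iteration is the
spectral radius of its Jacobian at the fixed point.
Define $P=\diag(p_{1}^{*},\ldots,p_{m}^{*})$, and let $L=K(\theta^{*})/(4m^{2})$
be the Hessian in the variable $\lambda$.

\begin{theorem}[Theorems 4.1--4.3 of \citealp{GJW24}]\label{thm:jacobian}
  The Jacobians of plain QIS and plain GD at $\theta^{*}$ are
  $J_{\QIS}=\I-P^{-1}L$ and $J_{\GD}=\I-mL$.
  Moreover, $L\preceq P$.
\end{theorem}

We need two more facts about the Hessian.
The first is elementary and is proved in Appendix~\ref{sec:bounds}.
The second is our main technical result and is proved in
Appendix~\ref{sec:lower-bound}.

\begin{proposition}\label{prop:upper}
  For all $\theta$, we have $0\preceq K(\theta)\preceq m\I$ and
  $K_{jj}(\theta)\le 1-\val{H_{j}}_{\theta}^{2}$.
\end{proposition}

\begin{theorem}\label{thm:hessian}
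  For every $(k,d,\gamma)$-family, every $R\ge 1$, and every $\theta$ with
  $\norm{\theta}_{\infty}\le R$,
  \begin{equation*}
    K(\theta)\succeq e^{-CR}\,\I.
  \end{equation*}
\end{theorem}

In particular, $f$ is $\sigma$-strongly convex on the set
$\norm{\theta}_{\infty}\le 1+\beta$.
Our main theorem follows from these facts.

\begin{theorem}\label{thm:main}
  Let $H_{1},\ldots,H_{m}$ be a $(k,d,\gamma)$-family, let
  $\norm{\mu}_{\infty}\le 1$ and $\beta>0$, and let $\sigma=e^{-C(1+\beta)}$ as
  in~\eqref{eq:constants}.
  Both QIS and GD have the following properties.
  \begin{enumerate}
    \item The Jacobian $J$ of the plain algorithm at $\theta^{*}$ satisfies
      \begin{equation*}
        1-\frac{1}{m}\le r(J)\le 1-\frac{\sigma}{4m}.
      \end{equation*}
    \item For all $t\ge t_{0}=\lceil 12mn/\sigma^{2}\rceil$, the plain algorithm
      satisfies
      \begin{equation*}
        \frac{\sigma}{2}\norm{\theta^{(t)}-\theta^{*}}_{2}^{2}
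        \le\Delta(\theta^{(t)})
        \le\frac{\sigma}{2}\Bigl(1-\frac{\sigma}{8m}\Bigr)^{t-t_{0}}.
      \end{equation*}
    \item For all $t\ge 0$, the clipped algorithm satisfies
      \begin{equation*}
        \frac{\sigma}{2}\norm{\theta^{(t)}-\theta^{*}}_{2}^{2}
        \le\Delta(\theta^{(t)})
        \le\Bigl(1-\frac{\sigma}{8m}\Bigr)^{t}\,n\ln 2.
      \end{equation*}
  \end{enumerate}
\end{theorem}

\begin{proof}
  We begin with the spectral radius, writing $K=K(\theta^{*})$.
  The matrix $P^{-1}L$ is similar to $S=P^{-1/2}LP^{-1/2}$, and
  $0\preceq S\preceq\I$ by Theorem~\ref{thm:jacobian}.
  Hence $r(J_{\QIS})=1-\lambda_{\min}(S)$.
  Theorem~\ref{thm:hessian} and $P\preceq\I/m$ give
  $\lambda_{\min}(S)\ge\sigma/(4m)$.
  Proposition~\ref{prop:upper} gives
  \begin{equation*}
    \lambda_{\min}(S)\le S_{11}=\frac{K_{11}}{2m(1+\alpha_{1})}
    \le\frac{1-\alpha_{1}}{2m}\le\frac{1}{m}.
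  \end{equation*}
  For GD, the eigenvalues of $mL=K/(4m)$ lie in $[\sigma/(4m),1/4]$, and the
  smallest is at most $K_{11}/(4m)\le 1/(4m)$.
  This proves part~1.

  For the other parts, put $s=\sigma/(8m)$.
  Let $\theta$ be an iterate and let $h=\theta-\theta^{*}$.
  Suppose first that the algorithm is clipped, or that it is plain and
  $\norm{h}_{2}\le 1$.
  Then $f$ is $\sigma$-strongly convex on the segment from $\theta^{*}$ to
  $\theta$, so
  \begin{equation}\label{eq:strong}
    \Delta(\theta)\ge\frac{\sigma}{2}\norm{h}_{2}^{2},
    \qquad
    \nabla f(\theta)\cdot h\ge\Delta(\theta)+\frac{\sigma}{2}\norm{h}_{2}^{2}.
  \end{equation}
  The vector $y=-sh$ is allowed in Proposition~\ref{prop:descent}, because
  $\Dom$ is convex and $\sigma\norm{h}_{\infty}\le\sigma\max\{1,2\beta\}\le 4$.
  Therefore
  \begin{equation}\label{eq:contract}
    \Delta(\theta^{+})
    \le(1-s)\Delta(\theta)+\Bigl(4ms^{2}-\frac{s\sigma}{2}\Bigr)\norm{h}_{2}^{2}
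    =(1-s)\Delta(\theta).
  \end{equation}
  This proves part~3.

  Now suppose that the algorithm is plain and $\norm{h}_{2}>1$.
  Let $u=h/\norm{h}_{2}$.
  The function $a\mapsto\Delta(\theta^{*}+au)$ is convex, vanishes together with
  its derivative at $0$, and has second derivative at least $\sigma$ on $[0,1]$.
  It follows that $\Delta(\theta)>\sigma/2$ and
  $\nabla f(\theta)\cdot u\ge\sigma$.
  Taking $y=-su$ in Proposition~\ref{prop:descent} gives
  \begin{equation}\label{eq:far}
    \Delta(\theta^{+})\le\Delta(\theta)-s\sigma+4ms^{2}
    =\Delta(\theta)-\frac{s\sigma}{2}.
  \end{equation}
  By~\eqref{eq:contract} and~\eqref{eq:far}, each plain step lowers $\Delta$ by
  at least $s\sigma/2=\sigma^{2}/(16m)$ as long as $\Delta>\sigma/2$.
  Since $\Delta(0)\le n\ln 2$ and $16\ln 2<12$, we have
  $\Delta(\theta^{(t)})\le\sigma/2$ for all $t\ge t_{0}$.
  This forces $\norm{h}_{2}\le 1$, so~\eqref{eq:strong} and~\eqref{eq:contract}
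  apply from then on and give part~2.
\end{proof}

At fixed temperature, the rate is therefore $1-\Theta(1/m)$ on every instance.
In particular, the gap $1-r(J)$ of QIS exceeds that of GD by at most a factor
independent of the system size.
The next statement, proved in Appendix~\ref{sec:proofs}, shows that the
dependence on $\beta$ has the right form and that tuning the steps cannot remove
the factor $1/m$.

\begin{proposition}\label{prop:tight}
  \leavevmode
  \begin{enumerate}
    \item For all $m$ and $\beta$, there is an instance with a $(1,1,1)$-family
      on which $K(\theta^{*})\preceq 4e^{-2\beta}\I$ and both algorithms have
      $r(J)\ge 1-e^{-2\beta}/m$.
    \item There are a constant $\beta_{0}$ and arbitrarily large instances with
      $(2,4,1)$-families such that $r(\I-\Lambda K(\theta^{*}))\ge 1-40/m$ for
      every $\beta\ge\beta_{0}$ and every positive diagonal matrix $\Lambda$ of
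      step sizes.
  \end{enumerate}
\end{proposition}

\section{Acceleration by Momentum}\label{sec:acceleration}

The condition number of $f$ on $\B$ is at most $m/\sigma$, so the method of
\citet{Nes83} applies.
Our curvature bound is uniform only on bounded boxes.
We therefore use a standard variant, in the style of \citet{AT06}, that never
queries a point outside $\B$.

We allow inexact data.
For $\hat\alpha\in[-1,1]^{m}$, let
$\hat f(\theta)=\ln Z(\theta)-\theta\cdot\hat\alpha$ and let $\hat\theta$ be its
minimizer over $\B$.
If $\hat\alpha=\alpha$, then $\hat\theta=\theta^{*}$.
Put $\kappa=\sqrt{\sigma/m}$, start from $\theta^{(0)}=z^{(0)}=0$, and iterate
\begin{equation}\label{eq:momentum}
  \begin{split}
    y^{(t)}&=\frac{\theta^{(t)}+\kappa z^{(t)}}{1+\kappa},\\
    z^{(t+1)}&=\Pi_{\B}\Bigl((1-\kappa)z^{(t)}+\kappa y^{(t)}
      -\frac{\kappa}{\sigma}\nabla\hat f(y^{(t)})\Bigr),\\
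    \theta^{(t+1)}&=(1-\kappa)\theta^{(t)}+\kappa z^{(t+1)}.
  \end{split}
\end{equation}
Each step calls the forward mapping once.
Appendix~\ref{sec:proofs} proves the following bound.

\begin{theorem}\label{thm:momentum}
  For all $t\ge 0$, the iteration~\eqref{eq:momentum} satisfies
  \begin{equation*}
    \frac{\sigma}{2}\norm{\theta^{(t)}-\hat\theta}_{2}^{2}
    \le\hat f(\theta^{(t)})-\hat f(\hat\theta)
    \le\beta m\Bigl(1-\sqrt{\sigma/m}\Bigr)^{t}.
  \end{equation*}
\end{theorem}

\section{Hamiltonian Learning}\label{sec:learning}

In an experiment, the averages must be estimated from copies of the Gibbs state.
We insert Theorem~\ref{thm:hessian} into the reduction of \citet{AAKS21} from
learning to strong convexity.

\begin{theorem}\label{thm:learning}
  In the setting of Theorem~\ref{thm:main}, let $\varepsilon,\delta\in(0,1)$.
  By measuring only the terms $H_{j}$ on at most
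  \begin{equation*}
    qN \text{ copies of } \xi_{\theta^{*}},
    \qquad
    N=\Bigl\lceil\frac{12\,m\ln(e/\delta)}
      {\sigma^{2}\beta^{2}\varepsilon^{2}}\Bigr\rceil,
  \end{equation*}
  one obtains estimates $\hat\alpha$ with the following property.
  With probability at least $1-\delta$, the vector
  $\hat\mu=-\theta^{(t)}/\beta$ computed by~\eqref{eq:momentum} satisfies
  $\norm{\hat\mu-\mu}_{2}\le\varepsilon$ for every
  $t\ge\sqrt{m/\sigma}\,\ln\bigl(8m/(\sigma\beta\varepsilon^{2})\bigr)$.
\end{theorem}

\begin{proof}
  Each $X_{j}$ meets at most $k(d-1)<q$ of the other supports.
  Greedy coloring thus splits the terms into at most $q$ classes, each with
  pairwise disjoint supports.
  Measure each class on $N$ copies, and let $\hat\alpha$ be the vector of
  empirical means.
  Then $\E\norm{\hat\alpha-\alpha}_{2}\le\sqrt{m/N}$.
  Changing the outcomes of one copy, in a class of size $m'$, changes
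  $\norm{\hat\alpha-\alpha}_{2}$ by at most $2\sqrt{m'}/N$.
  The squares of these bounds sum to $4m/N$.
  By the bounded differences inequality~\citep{McD89}, with probability at least
  $1-\delta$,
  \begin{equation*}
    \norm{\hat\alpha-\alpha}_{2}
    \le\sqrt{m/N}\,\bigl(1+\sqrt{2\ln(1/\delta)}\bigr)
    \le\sqrt{3m\ln(e/\delta)/N}\le\sigma\beta\varepsilon/2.
  \end{equation*}
  Let $h=\hat\theta-\theta^{*}$.
  Optimality of $\hat\theta$ gives $\nabla\hat f(\hat\theta)\cdot h\le 0$, so
  \begin{equation*}
    \sigma\norm{h}_{2}^{2}
    \le\bigl(\nabla\hat f(\hat\theta)-\nabla\hat f(\theta^{*})\bigr)\cdot h
    \le(\hat\alpha-\alpha)\cdot h.
  \end{equation*}
  Hence $\norm{h}_{2}\le\beta\varepsilon/2$.
  For the stated $t$, Theorem~\ref{thm:momentum} gives
  $\norm{\theta^{(t)}-\hat\theta}_{2}\le\beta\varepsilon/2$.
\end{proof}

\citet{HKT22} proved that $\Omega(e^{\beta}m/(\beta\varepsilon)^{2})$ copies are
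necessary in the worst case for small $\ell_{2}$ error $\varepsilon$ and
constant $\delta$, whatever measurements are used.
Theorem~\ref{thm:learning} matches this up to a factor $e^{O(1+\beta)}$.
On lattices, running the algorithm of \citet{Yan26} with coordinatewise error
$\varepsilon/\sqrt{m}$ gives the same count up to logarithmic factors, using
coherent measurements on balls whose radius grows with $\beta$ and with the
precision.
Theorem~\ref{thm:learning} removes the logarithms, covers all bounded-degree
graphs, and for Pauli terms uses single-qubit measurements.
The algorithm of \citet{Yan26} has two advantages that ours lacks: it is
time-efficient, and it achieves constant $\ell_{\infty}$ error with about
$\log n$ copies.

\section{Discussions}

We have determined the order of the convergence rate of QIS and GD for
bounded-degree Hamiltonians at every temperature.
The underlying reason is that the backward mapping is Lipschitz on bounded
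parameter boxes, with a constant independent of the system size.
This remains true in an ordered phase, where the forward mapping has no such
bound.

Our iteration counts refer to calls to an exact forward mapping, which is
computationally hard in general.
The constant $C$ is far too large to predict practical running times, and we
have not tried to optimize it.
We also do not know whether the initial phase of length $O(m^{2})$ in part~2 of
Theorem~\ref{thm:main} really occurs.
It would disappear if the plain iterates could be shown to stay in a box whose
size is independent of $m$.

\begin{thebibliography}{99}

\bibitem[Anshu et~al.(2021)]{AAKS21}
A.~Anshu, S.~Arunachalam, T.~Kuwahara, and M.~Soleimanifar.
Sample-efficient learning of interacting quantum systems.
\emph{Nature Physics}, 17:931--935, 2021.

\bibitem[Anshu et~al.(2026)]{AACH26}
A.~Anshu, S.~Arunachalam, S.~Chen, and Y.~Hwang.
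Learning SYK Hamiltonians. arXiv:2610.02178, 2026.

\bibitem[Auslender and Teboulle(2006)]{AT06}
A.~Auslender and M.~Teboulle.
Interior gradient and proximal methods for convex and conic optimization.
\emph{SIAM J. Optim.}, 16:697--725, 2006.

\bibitem[Bakshi et~al.(2024)]{BLMT24}
A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang.
Learning quantum Hamiltonians at any temperature in polynomial time.
In \emph{STOC}, 2024. arXiv:2310.02243.

\bibitem[Bergamaschi(2026)]{Ber26}
T.~Bergamaschi.
The stationarity test: a framework for learning quantum many-body systems from
their thermal states. arXiv:2610.01074, 2026.

\bibitem[Chen et~al.(2023)]{CKG23}
C.-F. Chen, M.~J. Kastoryano, and A.~Gily\'en.
An efficient and exact noncommutative quantum Gibbs sampler.
arXiv:2311.09207, 2023.

\bibitem[Chen et~al.(2025)]{CAN25}
C.-F. Chen, A.~Anshu, and Q.~T. Nguyen.
Learning quantum Gibbs states locally and efficiently.
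In \emph{FOCS}, 2025. arXiv:2504.02706.

\bibitem[Chen and Rouz\'e(2025)]{CR25}
C.-F. Chen and C.~Rouz\'e.
Quantum Gibbs states are locally Markovian. arXiv:2504.02208, 2025.

\bibitem[Darroch and Ratcliff(1972)]{DR72}
J.~N. Darroch and D.~Ratcliff.
Generalized iterative scaling for log-linear models.
\emph{Ann. Math. Statist.}, 43:1470--1480, 1972.

\bibitem[Dyson et~al.(1978)]{DLS78}
F.~J. Dyson, E.~H. Lieb, and B.~Simon.
Phase transitions in quantum spin systems with isotropic and nonisotropic
interactions. \emph{J. Stat. Phys.}, 18:335--383, 1978.

\bibitem[Falk and Bruch(1969)]{FB69}
H.~Falk and L.~W. Bruch.
Susceptibility and fluctuation. \emph{Phys. Rev.}, 180:442--444, 1969.

\bibitem[Gao et~al.(2024)]{GJW24}
M.~Gao, Z.~Ji, and F.~Wei.
Quantum maximum entropy inference and Hamiltonian learning.
arXiv:2407.11473, 2024.

\bibitem[Haah et~al.(2022)]{HKT22}
J.~Haah, R.~Kothari, and E.~Tang.
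Optimal learning of quantum Hamiltonians from high-temperature Gibbs states.
In \emph{FOCS}, 2022. arXiv:2108.04842.

\bibitem[Hoory et~al.(2006)]{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
\emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.

\bibitem[Jaynes(1957)]{Jay57}
E.~T. Jaynes.
Information theory and statistical mechanics.
\emph{Phys. Rev.}, 106:620--630, 1957.

\bibitem[Ji(2022)]{Ji22}
Z.~Ji.
Classical and quantum iterative optimization algorithms based on matrix
Legendre-Bregman projections. arXiv:2209.14185, 2022.

\bibitem[Lieb and Robinson(1972)]{LR72}
E.~H. Lieb and D.~W. Robinson.
The finite group velocity of quantum spin systems.
\emph{Commun. Math. Phys.}, 28:251--257, 1972.

\bibitem[Lindblad(1975)]{Lin75}
G.~Lindblad.
Completely positive maps and entropy inequalities.
\emph{Commun. Math. Phys.}, 40:147--151, 1975.

\bibitem[McDiarmid(1989)]{McD89}
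C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188, 1989.

\bibitem[Mermin and Wagner(1966)]{MW66}
N.~D. Mermin and H.~Wagner.
Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional
isotropic Heisenberg models. \emph{Phys. Rev. Lett.}, 17:1133--1136, 1966.

\bibitem[Nesterov(1983)]{Nes83}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate
$O(1/k^{2})$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem[Rouz\'e and Stilck Fran\c{c}a(2021)]{RF21}
C.~Rouz\'e and D.~Stilck Fran\c{c}a.
Learning quantum many-body systems from a few copies. arXiv:2107.03333, 2021.

\bibitem[Wainwright and Jordan(2008)]{WJ08}
M.~J. Wainwright and M.~I. Jordan.
Graphical models, exponential families, and variational inference.
\emph{Found. Trends Mach. Learn.}, 1:1--305, 2008.

\bibitem[Yang(2026)]{Yan26}
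T.-H. Yang.
Near-optimal learning of quantum many-body systems from Gibbs and thermal
metastable states via the stationarity test. arXiv:2611.01520, 2026.

\end{thebibliography}

\appendix

\section{Proofs for Convergence Rate}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
  For each algorithm we exhibit a function $\Phi(y)$ with three properties.
  It is an upper bound on $f(\theta+y)-f(\theta)$ for all $y$.
  The step $\theta^{+}-\theta$ minimizes it subject to $\theta+y\in\Dom$.
  Finally, it is at most $\nabla f(\theta)\cdot y+4m\norm{y}_{2}^{2}$ when
  $\norm{y}_{\infty}\le 1/(2m)$.
  These properties imply the claim.

  For GD, take $\Phi(y)=\nabla f(\theta)\cdot y+2m\norm{y}_{2}^{2}$.
  The first property follows from $K\preceq m\I$, and the others are immediate.

  For QIS, write $p_{j}=p_{j}(\theta)$ and $\delta=2my$, and take
  \begin{equation*}
    \Phi(y)=\sum_{j=1}^{m}\bigl(p_{j}(e^{\delta_{j}}-1)-p_{j}^{*}\delta_{j}\bigr).
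  \end{equation*}
  Add the outcome $F_{0}=\I-\sum_{j}F_{j}$ to obtain a measurement, and let
  $p_{0}=\val{F_{0}}_{\theta}$.
  We apply the Gibbs variational principle, then the monotonicity of relative
  entropy under this measurement~\citep{Lin75}, and then the classical
  variational principle:
  \begin{equation*}
    \begin{split}
      \ln\tr\exp(\ln\xi_{\theta}+\delta\cdot F)
      &=\max_{\rho}\bigl(\tr(\rho\,\delta\cdot F)-D(\rho,\xi_{\theta})\bigr)\\
      &\le\max_{\pi}\Bigl(\sum_{j=1}^{m}\pi_{j}\delta_{j}
        -\sum_{j=0}^{m}\pi_{j}\ln\frac{\pi_{j}}{p_{j}}\Bigr)\\
      &=\ln\Bigl(1+\sum_{j=1}^{m}p_{j}(e^{\delta_{j}}-1)\Bigr).
    \end{split}
  \end{equation*}
  Here $\rho$ ranges over states and $\pi$ over distributions on
  $\{0,\ldots,m\}$.
  The left side equals $f(\theta+y)-f(\theta)+\delta\cdot p^{*}$, so
  $\ln(1+u)\le u$ gives the first property.
  The $j$-th summand of $\Phi$ is convex in $\delta_{j}$, with minimum at
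  $\ln(p_{j}^{*}/p_{j})$.
  Since $\Dom$ is a product of intervals, this gives the second property.
  The third follows from $e^{u}-1\le u+u^{2}$ for $|u|\le 1$, together with
  $2m(p_{j}-p_{j}^{*})=\partial_{j}f(\theta)$ and $p_{j}\le 1/m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
  Write $Z_{x}$ for the Pauli $Z$ operator on qubit $x$.
  For part~1, take $H_{j}=Z_{j}$ and $\mu_{j}=-1$.
  Then $\alpha_{j}=\tanh\beta$ and $K(\theta^{*})=\I/\cosh^{2}\beta$.
  The gap $1-r(J)$ equals $(1-\tanh\beta)/(2m)$ for QIS and
  $1/(4m\cosh^{2}\beta)$ for GD\@.
  Both are at most $e^{-2\beta}/m$.

  For part~2, there are a constant $c>0$ and arbitrarily large $3$-regular
  graphs in which every set $S$ of at most $n/2$ vertices has at least $c|S|$
  outgoing edges~\citep{HLW06}.
  Take a term $Z_{x}$ with coefficient $0$ for each vertex and a term
  $Z_{x}Z_{y}$ with coefficient $-1$ for each edge.
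  Then $m=5n/2$, the model is classical, and $K=K(\theta^{*})$ is an ordinary
  covariance matrix.
  A spin configuration with $|\sum_{x}Z_{x}|\le n/2$ has at least $cn/4$ edges
  with opposite spins.
  All such configurations together have probability at most
  $2^{n}e^{-\beta cn/2}$, which is at most $1/2$ for
  $\beta\ge\beta_{0}=(4\ln 2)/c$.
  The mean of $\sum_{x}Z_{x}$ is zero by symmetry, so its variance is at least
  $n^{2}/8$.

  We may assume $r(\I-\Lambda K)<1$, which implies $K\preceq 2\Lambda^{-1}$.
  Testing this on the indicator vector of the vertex terms gives
  $\sum_{x}\Lambda_{xx}^{-1}\ge n^{2}/16$.
  Some vertex therefore has $\Lambda_{xx}\le 16/n=40/m$.
  The matrix $\Lambda K$ is similar to $\Lambda^{1/2}K\Lambda^{1/2}$, whose
  smallest eigenvalue is at most $\Lambda_{xx}K_{xx}\le 40/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:momentum}]
  All iterates lie in $\B$, where $\sigma\I\preceq\nabla^{2}\hat f\preceq m\I$.
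  The first inequality follows from strong convexity and the optimality of
  $\hat\theta$.
  For the second, consider one step $(\theta,z)\mapsto(\theta^{+},z^{+})$ with
  query point $y$.
  Put $\bar z=(1-\kappa)z+\kappa y$ and
  $\phi(u)=\hat f(y)+\nabla\hat f(y)\cdot(u-y)$.
  From~\eqref{eq:momentum} we get $\theta^{+}-y=\kappa(z^{+}-\bar z)$.
  Since $m\kappa^{2}=\sigma$ and $\phi(\theta)\le\hat f(\theta)$,
  \begin{equation*}
    \hat f(\theta^{+})\le\phi(\theta^{+})+\frac{m}{2}\norm{\theta^{+}-y}_{2}^{2}
    \le(1-\kappa)\hat f(\theta)+\kappa\phi(z^{+})
      +\frac{\sigma}{2}\norm{z^{+}-\bar z}_{2}^{2}.
  \end{equation*}
  The point $z^{+}$ minimizes the $\sigma$-strongly convex function
  $\kappa\phi(u)+\frac{\sigma}{2}\norm{u-\bar z}_{2}^{2}$ over $\B$.
  Comparing with $u=\hat\theta$, and then using convexity of the squared norm,
  we obtain
  \begin{equation*}
    \begin{split}
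      &\kappa\phi(z^{+})+\frac{\sigma}{2}\norm{z^{+}-\bar z}_{2}^{2}
        +\frac{\sigma}{2}\norm{\hat\theta-z^{+}}_{2}^{2}
      \le\kappa\phi(\hat\theta)
        +\frac{\sigma}{2}\norm{\hat\theta-\bar z}_{2}^{2}\\
      &\qquad\le\kappa\Bigl(\phi(\hat\theta)
        +\frac{\sigma}{2}\norm{\hat\theta-y}_{2}^{2}\Bigr)
        +(1-\kappa)\frac{\sigma}{2}\norm{\hat\theta-z}_{2}^{2}.
    \end{split}
  \end{equation*}
  The expression in large parentheses is at most $\hat f(\hat\theta)$.
  Hence the potential
  $\hat f(\theta)-\hat f(\hat\theta)+\frac{\sigma}{2}\norm{\hat\theta-z}_{2}^{2}$
  is multiplied by at most $1-\kappa$ in each step.
  By strong convexity, its initial value is at most
  $-\nabla\hat f(0)\cdot\hat\theta=\hat\alpha\cdot\hat\theta\le\beta m$.
\end{proof}

\section{Bounds on the Hessian Matrix}\label{sec:bounds}

This section collects the facts that do not use locality.
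Fix $\theta$ and drop it from the notation.
Let $v\in\real^{m}$, and put
\begin{equation*}
  V=v\cdot H,\qquad \bar V=V-\val{V}\I,\qquad
  \Var(V)=\val{\bar V^{2}},\qquad \chi=v^{\mathsf T}Kv.
\end{equation*}
We work in an eigenbasis of $\xi$, with eigenvalues $\xi_{a}$.
Define $\nu_{ab}=\ln\xi_{a}-\ln\xi_{b}$ and
$\ell_{ab}=\int_{0}^{1}\xi_{a}^{s}\xi_{b}^{1-s}\dd s$.
Then $\xi_{a}-\xi_{b}=\ell_{ab}\nu_{ab}$ and
$(\xi_{a}+\xi_{b})/2=\ell_{ab}\,(\nu_{ab}/2)\coth(\nu_{ab}/2)$.
Because $1\le u\coth u\le 1+|u|$,
\begin{equation}\label{eq:means}
  \ell_{ab}\le\frac{\xi_{a}+\xi_{b}}{2}
  \le\ell_{ab}\Bigl(1+\frac{|\nu_{ab}|}{2}\Bigr).
\end{equation}
Duhamel's formula identifies $\chi$ with the Bogoliubov--Kubo--Mori variance
$\int_{0}^{1}\tr(\xi^{s}\bar V\xi^{1-s}\bar V)\dd s$.
Thus
\begin{equation}\label{eq:spectral}
  \chi=\sum_{a,b}\ell_{ab}|\bar V_{ab}|^{2},
  \qquad
  \Var(V)=\sum_{a,b}\frac{\xi_{a}+\xi_{b}}{2}|\bar V_{ab}|^{2}.
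\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
  By~\eqref{eq:means} and~\eqref{eq:spectral}, we have
  $0\le\chi\le\Var(V)\le\norm{v}_{1}^{2}-\val{V}^{2}$.
  The first claim follows from $\norm{v}_{1}^{2}\le m\norm{v}_{2}^{2}$.
  The second follows by taking $v$ to be a coordinate vector.
\end{proof}

The next proposition consists of Bogoliubov's inequality and a weak form of the
Falk--Bruch inequality; see \citet{DLS78}.
We include the short proof.

\begin{proposition}\label{prop:bogoliubov}
  For a matrix $Y$, let $\mathcal{E}(Y)=\val{[[\ln\xi,Y],Y^{\dagger}]}$.
  Then $\mathcal{E}(Y)\ge 0$, and
  \begin{equation*}
    |\val{[Y,V]}|\le\sqrt{\chi\,\mathcal{E}(Y)},
    \qquad
    \Var(V)\le\chi+\tfrac{1}{2}\sqrt{\chi\,\mathcal{E}(V)}.
  \end{equation*}
\end{proposition}

\begin{proof}
  For any $A$ and $B$ we have
  $\val{[A,B]}=\sum_{a,b}\ell_{ab}\nu_{ab}A_{ab}B_{ba}$.
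  In particular,
  \begin{equation*}
    \mathcal{E}(Y)=\sum_{a,b}\ell_{ab}\nu_{ab}^{2}|Y_{ab}|^{2},
    \qquad
    \val{[Y,V]}=\sum_{a,b}\ell_{ab}\nu_{ab}Y_{ab}\bar V_{ba}.
  \end{equation*}
  The first inequality is now Cauchy--Schwarz with weights $\ell_{ab}$.
  For the second, \eqref{eq:means} and~\eqref{eq:spectral} give
  $\Var(V)\le\chi+\frac{1}{2}\sum_{a,b}\ell_{ab}|\nu_{ab}||\bar V_{ab}|^{2}$.
  Apply Cauchy--Schwarz again and use $\mathcal{E}(\bar V)=\mathcal{E}(V)$.
\end{proof}

\section{Lower Bound on the Hessian Matrix}\label{sec:lower-bound}

This section proves Theorem~\ref{thm:hessian}.
We keep the notation of Appendix~\ref{sec:bounds} and assume that
$\norm{v}_{2}=1$, $R\ge 1$, and $\norm{\theta}_{\infty}\le R$.
The goal is $\chi\ge e^{-CR}$.

Let $G=-\theta\cdot H/R$.
The coefficients of $G$ lie in $[-1,1]$, and $\xi$ is proportional to $e^{-RG}$.
For complex $z$, write $A(z)=e^{izG}Ae^{-izG}$, so that $\xi^{-1}A\xi=A(-iR)$.
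Qubits are labeled by $x,y\in\{1,\ldots,n\}$.
Define
\begin{equation*}
  S_{x}=\bigcup_{j:\,x\in X_{j}}X_{j},\qquad
  T_{x}=\bigcup_{y\in S_{x}}S_{y},\qquad
  w_{x}=\sum_{j:\,x\in X_{j}}|v_{j}|.
\end{equation*}
The sets $S_{x}$ and $T_{x}$ are the balls of radius one and two around $x$ in
the interaction graph.
The relations $y\in S_{x}$ and $y\in T_{x}$ are symmetric, and
\begin{equation}\label{eq:sizes}
  |S_{x}|\le q,\qquad |T_{x}|\le q^{2},\qquad
  \sum_{x}w_{x}^{2}\le d\sum_{x}\sum_{j:\,x\in X_{j}}v_{j}^{2}\le q.
\end{equation}
At most $dq\le q^{2}$ terms meet $S_{x}$.
Hence, if $A$ is supported on $S_{x}$, then
\begin{equation}\label{eq:derivative}
  [G,A]\text{ is supported on }T_{x}
  \quad\text{and}\quad
  \norm{[G,A]}\le 2q^{2}\norm{A}.
\end{equation}

For a set $S$ of qubits, let $\tau_{S}(A)$ be the average of $UAU$ over the
$4^{|S|}$ Hermitian Pauli strings $U$ on $S$.
This is the normalized partial trace over $S$, tensored with the identity on
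$S$.
It is the product of the commuting contractions $\tau_{x}=\tau_{\{x\}}$ for
$x\in S$.
Put $D_{x}A=A-\tau_{x}(A)$.
If $B$ is supported on $S$, then it commutes with $\tau_{S}(A)$, and telescoping
gives
\begin{equation}\label{eq:commutator}
  \norm{[A,B]}\le 2\norm{B}\,\norm{A-\tau_{S}(A)}
  \le 2\norm{B}\sum_{x\in S}\norm{D_{x}A}.
\end{equation}

\subsection{Sums of Commutators}

Call $(A_{x})_{x}$ a \emph{local family} if each $A_{x}$ is supported on $T_{x}$
and has norm at most $1$.
The following is a summed form of the bound of \citet{LR72}.

\begin{proposition}\label{prop:lr}
  Let $\Gamma=4q^{5}$.
  For any local families $(A_{x})$ and $(A'_{y})$ and any real $s$ and $t$,
  \begin{equation*}
    \sum_{x,y}w_{x}w_{y}\norm{[A_{x}(s),A'_{y}(t)]}
    \le\Gamma\,e^{4q|s|}e^{4q|t|}.
  \end{equation*}
\end{proposition}

\begin{proof}
  For a matrix $A$, let $\mathcal{N}(A)=\sum_{x}\norm{D_{x}A}$.
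  Let $G_{x}$ be the sum of the terms of $G$ with $x\in X_{j}$.
  Since $G-G_{x}$ acts trivially on $x$,
  \begin{equation*}
    \frac{\mathrm{d}}{\mathrm{d}t}D_{x}(A(t))
    =i[G-G_{x},D_{x}(A(t))]+iD_{x}[G_{x},A(t)].
  \end{equation*}
  The first term on the right generates a unitary conjugation, which preserves
  norms.
  For $t\ge 0$, variation of constants and~\eqref{eq:commutator} therefore give
  \begin{equation*}
    \begin{split}
      \norm{D_{x}(A(t))}
      &\le\norm{D_{x}A}+2\int_{0}^{t}\norm{[G_{x},A(u)]}\dd u\\
      &\le\norm{D_{x}A}+4\int_{0}^{t}\sum_{j:\,x\in X_{j}}\sum_{y\in X_{j}}
        \norm{D_{y}(A(u))}\dd u.
    \end{split}
  \end{equation*}
  After summing over $x$, each $y$ appears at most $dk=q$ times.
  Gr\"onwall's inequality gives $\mathcal{N}(A(t))\le e^{4q|t|}\mathcal{N}(A)$,
  where negative times are covered by replacing $G$ with $-G$.

  We have $\mathcal{N}(A_{x})\le 2q^{2}$, and each qubit lies in at most $q^{2}$
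  of the sets $T_{y}$.
  Using~\eqref{eq:commutator} again,
  \begin{equation*}
    \sum_{y}\norm{[A_{x}(s),A'_{y}(t)]}
    =\sum_{y}\norm{[A_{x}(s-t),A'_{y}]}
    \le 2q^{2}\mathcal{N}(A_{x}(s-t))\le 4q^{4}e^{4q|s-t|}.
  \end{equation*}
  The same bound holds for the sum over $x$ with $y$ fixed.
  The claim follows from $w_{x}w_{y}\le(w_{x}^{2}+w_{y}^{2})/2$
  and~\eqref{eq:sizes}.
\end{proof}

\subsection{The Filter}

Let $\omega=64q^{4}/\gamma$ and $M=e^{5\omega R}$.
With $\sinc z=(\sin z)/z$, define the entire function
\begin{equation*}
  g(z)=c_{g}\,\sinc^{4}(\omega z)\,e^{-z^{2}/R},
\end{equation*}
where $c_{g}>0$ makes $g$ a probability density on $\real$.
The sinc factor concentrates $g$ on a time scale independent of $R$.
The Gaussian factor offsets the exponential growth in
Proposition~\ref{prop:lr}.

\begin{proposition}\label{prop:filter}
  For $0\le u\le R$,
  \begin{equation*}
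    \int_{\real}|t|\,g(t)\dd t\le\frac{4}{\omega},
    \qquad
    \int_{\real}|g(t+iu)|\,e^{4q|t|}\dd t\le M.
  \end{equation*}
\end{proposition}

\begin{proof}
  For $|t|\le 1/(2\omega)$ we have $\sinc^{4}(\omega t)e^{-t^{2}/R}\ge 1/2$, so
  $c_{g}\le 2\omega$.
  The first bound follows from
  $\int|t|\min\{1,(\omega t)^{-4}\}\dd t=2/\omega^{2}$.

  The formula $\sinc z=\frac{1}{2}\int_{-1}^{1}e^{isz}\dd s$ shows that
  $|\sinc z|\le e^{|\operatorname{Im}z|}$.
  Hence $|g(t+iu)|\le 2\omega\,e^{(4\omega+1)R}e^{-t^{2}/R}$.
  Moreover, $\int e^{-t^{2}/R+4q|t|}\dd t\le 2\sqrt{\pi R}\,e^{4q^{2}R}$.
  The second integral is therefore at most $8\omega\,e^{(4\omega+2+4q^{2})R}$.
  Since $\omega\ge 64q^{4}$, we have $8\omega\le e^{\omega/2}$ and
  $2+4q^{2}\le\omega/2$, so this is at most $M$.
\end{proof}

\subsection{Two Test Operators}

We first split $V$ into local pieces.
Let $V^{[x]}=\sum_{j:\,x\in X_{j}}v_{j}H_{j}$ and
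\begin{equation*}
  V_{x}=\tau_{\{1,\ldots,x-1\}}(V)-\tau_{\{1,\ldots,x\}}(V)
  =\tau_{\{1,\ldots,x-1\}}\bigl(D_{x}V^{[x]}\bigr).
\end{equation*}
The first expression shows that $\sum_{x}V_{x}=V$, because $V$ is traceless.
The second shows that $V_{x}$ is supported on $S_{x}$, that
$\tau_{x}(V_{x})=0$, and that $\norm{V_{x}}\le 2w_{x}$.

For each $x$, let $U_{x}$ be a uniformly random Hermitian Pauli string on
$S_{x}$, and let $\E$ denote the average over these choices.
Put
\begin{equation*}
  B_{x}=U_{x}V_{x},\qquad
  \widetilde U_{x}=\int_{\real}g(t)\,U_{x}(t)\dd t,\qquad
  \widehat U_{x}=\xi^{-1}\widetilde U_{x}\,\xi.
\end{equation*}
The operator $\widetilde U_{x}$ is Hermitian.
In finite dimension, $U_{x}(z)$ is entire and bounded on horizontal strips, and
$g$ has Gaussian decay on such strips.
We may therefore shift the contour to get
\begin{equation}\label{eq:shift}
  \widehat U_{x}=\int_{\real}g(t)\,U_{x}(t-iR)\dd t
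  =\int_{\real}g(t+iR)\,U_{x}(t)\dd t.
\end{equation}
The two test operators are
\begin{equation*}
  Y=\E\sum_{x}B_{x}\widetilde U_{x},
  \qquad
  W=\E\sum_{x}\bigl(\widehat U_{x}B_{x}-B_{x}\widetilde U_{x}\bigr).
\end{equation*}
For any matrix $O$, cyclicity of the trace gives
$\val{\widehat U_{x}B_{x}O}=\tr(\widetilde U_{x}\xi B_{x}O)
=\val{B_{x}O\widetilde U_{x}}$.
This yields the integration-by-parts identity
\begin{equation}\label{eq:parts}
  \val{WO}=\E\sum_{x}\val{B_{x}[O,\widetilde U_{x}]}.
\end{equation}
Taking $O=\I$ shows that $\val{W}=0$.

The next two propositions say that the test operators detect $V$ and that they
are not too large.

\begin{proposition}\label{prop:signal}
  We have $|\val{WV}|+|\val{[Y,V]}|\ge\gamma/2$.
\end{proposition}

\begin{proof}
  Averaging over $U_{x}$ gives
  \begin{equation*}
    \E\bigl([B_{x},V]\,U_{x}\bigr)=\tau_{S_{x}}(V_{x}V)-V\tau_{S_{x}}(V_{x}).
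  \end{equation*}
  The last term vanishes because $x\in S_{x}$ and $\tau_{x}(V_{x})=0$.
  Since $V-V^{[x]}$ acts trivially on $x$, we also have
  $\tau_{x}\bigl(V_{x}(V-V^{[x]})\bigr)=0$.
  The remaining product $V_{x}V^{[x]}$ is supported on $S_{x}$.
  Thus $\tau_{S_{x}}(V_{x}V)$ is a multiple of the identity, and taking the
  trace shows that it equals $\tau(V_{x}V)\I$.
  Summing over $x$ gives the operator identity
  \begin{equation}\label{eq:twirl}
    \E\sum_{x}[B_{x},V]\,U_{x}=\tau(V^{2})\,\I.
  \end{equation}

  We now replace $U_{x}$ with $\widetilde U_{x}$.
  By~\eqref{eq:derivative}, we have $\norm{U_{x}(t)-U_{x}}\le 2q^{2}|t|$.
  Proposition~\ref{prop:filter} then gives
  $\norm{\widetilde U_{x}-U_{x}}\le 8q^{2}/\omega$.
  Only terms that meet $S_{x}$ contribute to $[B_{x},V]$, so
  by~\eqref{eq:sizes},
  \begin{equation*}
    \sum_{x}\norm{[B_{x},V]}\le 4\sum_{x}\sum_{y\in S_{x}}w_{x}w_{y}
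    \le 4q\sum_{x}w_{x}^{2}\le 4q^{2}.
  \end{equation*}
  The replacement therefore changes the left side of~\eqref{eq:twirl} by at most
  $32q^{4}/\omega=\gamma/2$ in norm.
  Since $\tau(V^{2})\ge\gamma$,
  \begin{equation*}
    \Bigl|\E\sum_{x}\val{[B_{x},V]\,\widetilde U_{x}}\Bigr|\ge\frac{\gamma}{2}.
  \end{equation*}
  Finally,
  $[B_{x},V]\widetilde U_{x}
  =B_{x}[V,\widetilde U_{x}]+[B_{x}\widetilde U_{x},V]$.
  By~\eqref{eq:parts}, the quantity inside the absolute value equals
  $\val{WV}+\val{[Y,V]}$.
\end{proof}

\begin{proposition}\label{prop:moments}
  With $Q=q\sqrt{R\Gamma}$, we have
  \begin{equation*}
    \val{WW^{\dagger}}\le 16\,\Gamma M^{2},\qquad
    \mathcal{E}(Y)\le 64\,Q^{2}M^{2},\qquad
    \mathcal{E}(V)\le 8\,Q^{2}.
  \end{equation*}
\end{proposition}

\begin{proof}
  Write $B_{x}=2w_{x}A_{x}$, where $A_{x}$ is supported on $S_{x}$ and
  $\norm{A_{x}}\le 1$.
  (Take $A_{x}=0$ if $w_{x}=0$.)
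  For an operator $A$, write $\dot A=[G,A]/(2q^{2})$.
  By~\eqref{eq:derivative}, for every choice of the Pauli strings, each of
  $(A_{x})$, $(A_{x}^{\dagger})$, $(U_{x})$, $(\dot A_{x})$, and $(\dot U_{x})$
  is a local family.
  Primes will denote an independent copy of the random choices.
  We use the Leibniz rule in the following form: the commutator of two products
  of contractions has norm at most the sum of the norms of the commutators
  between a factor of the first product and a factor of the second.

  For the first bound, take $O=W^{\dagger}$ in~\eqref{eq:parts}.
  Since $\widetilde U_{x}$ is Hermitian,
  \begin{equation*}
    \val{WW^{\dagger}}\le 2\E\sum_{x}w_{x}\norm{[W,\widetilde U_{x}]}.
  \end{equation*}
  By~\eqref{eq:shift},
  \begin{equation*}
    W=2\E\sum_{y}w_{y}\int
    \bigl(g(s+iR)\,U'_{y}(s)A'_{y}-g(s)\,A'_{y}U'_{y}(s)\bigr)\dd s.
  \end{equation*}
  The Leibniz rule now gives
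  \begin{equation*}
    \begin{split}
      \val{WW^{\dagger}}\le 4\E\iint
      &\bigl(|g(s+iR)|+g(s)\bigr)\,g(t)\\
      &\times\sum_{x,y}w_{x}w_{y}
      \bigl(\norm{[U'_{y}(s),U_{x}(t)]}+\norm{[A'_{y},U_{x}(t)]}\bigr)
      \dd s\dd t.
    \end{split}
  \end{equation*}
  The inner sum is at most $2\Gamma e^{4q|s|}e^{4q|t|}$ by
  Proposition~\ref{prop:lr}.
  Proposition~\ref{prop:filter} then bounds the whole expression by
  $4\cdot 2\Gamma\cdot 2M\cdot M=16\Gamma M^{2}$.

  For the second bound, note that
  $\mathcal{E}(Y)\le R\,\norm{[[G,Y],Y^{\dagger}]}$, and that
  \begin{align*}
    Y^{\dagger}&=2\E\sum_{x}w_{x}\int g(t)\,U_{x}(t)A_{x}^{\dagger}\dd t,\\
    [G,Y]&=4q^{2}\E\sum_{y}w_{y}\int g(s)
      \bigl(\dot A'_{y}U'_{y}(s)+A'_{y}\dot U'_{y}(s)\bigr)\dd s.
  \end{align*}
  Each of the two products in the second line gives four commutators under the
  Leibniz rule.
  After summation and integration, each of these eight contributes at most
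  $\Gamma M^{2}$, by Propositions~\ref{prop:lr} and~\ref{prop:filter}.
  Hence $\mathcal{E}(Y)\le R\cdot 2\cdot 4q^{2}\cdot 8\Gamma M^{2}=64Q^{2}M^{2}$.

  For the third bound, write $V_{x}=2w_{x}E_{x}$, where $E_{x}$ is supported on
  $S_{x}$ and $\norm{E_{x}}\le 1$.
  Then $[[G,V],V]=8q^{2}\sum_{x,y}w_{x}w_{y}[\dot E_{y},E_{x}]$.
  Proposition~\ref{prop:lr} with $s=t=0$ gives
  $\mathcal{E}(V)\le 8Rq^{2}\Gamma=8Q^{2}$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
  We may assume that $\chi\le 1$.
  Note that $Q\ge\sqrt{\Gamma}\ge 2$.
  Propositions~\ref{prop:bogoliubov} and~\ref{prop:moments} give
  \begin{equation*}
    \Var(V)\le\chi+Q\sqrt{2\chi}\le Q^{2}\sqrt{\chi},
    \qquad
    |\val{[Y,V]}|\le 8QM\sqrt{\chi}\le 4\sqrt{\Gamma}\,QM\chi^{1/4}.
  \end{equation*}
  Since $\val{W}=0$, the Cauchy--Schwarz inequality in the state $\xi$ gives
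  \begin{equation*}
    |\val{WV}|=|\val{W\bar V}|\le\sqrt{\val{WW^{\dagger}}\Var(V)}
    \le 4\sqrt{\Gamma}\,QM\chi^{1/4}.
  \end{equation*}
  Inserting both estimates into Proposition~\ref{prop:signal}, we find
  \begin{equation*}
    \frac{\gamma}{2}\le 8\sqrt{\Gamma}\,QM\chi^{1/4}
    =32\,q^{6}\sqrt{R}\,e^{5\omega R}\chi^{1/4}.
  \end{equation*}
  Now $64q^{6}\sqrt{R}/\gamma\le\omega^{2}\sqrt{R}\le e^{\omega R}$.
  Therefore $\chi\ge e^{-24\omega R}=e^{-CR}$.
  The unit vector $v$ was arbitrary, so $K(\theta)\succeq e^{-CR}\I$.
\end{proof}

\end{document}
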